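\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Lc}{\mathcal L}
\newcommand{\At}{\mathscr A}
\newcommand{\be}{b^{\mathtt E}}
\newcommand{\bi}{b^{\mathtt I}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}

\title{Large deviations for empirical measures of self-interacting Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

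\begin{document}
\maketitle

\begin{abstract}
The empirical measure of a self-interacting Langevin trajectory is used to approximate invariant measures of mean-field dynamics. We determine how unlikely its errors are. Under Lipschitz, dissipativity and growth conditions that allow bounded interactions of any strength, we prove a large deviation principle at speed $t$ in the Wasserstein topology. More can be said when the total force kernel is $-\kappa x+kx'$ plus a bounded Lipschitz kernel, with $\kappa>0$ and $k<\kappa$. The speed is then $t$ for $k<\kappa/2$, $t/\log t$ for $k=\kappa/2$, and $t^{2-2k/\kappa}$ for $k>\kappa/2$, and we identify the rate function in each case. It vanishes exactly on the attractor of the limiting flow, where probabilities decay at most polynomially. If the bounded kernel is also smooth, we find the exact polynomial exponent for staying near an invariant measure.
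\end{abstract}

\section{Introduction}
Consider the mean-field Langevin equation on $\R^{2d}$,
\begin{equation}\label{mv}
\d X_t=V_t\,\d t,\qquad \d V_t=\big(b(X_t,\mathrm{Law}(X_t,V_t))-\gamma V_t\big)\d t+\sigma\,\d B_t,
\end{equation}
where $\gamma>0$, $\sigma=\sqrt{2\gamma}$, $B$ is a Brownian motion, and
\[b(x,\mu)=\be(x)+\int\bi(x,x')\,\mu(\d x'\d v').\]
The forces $\be$ and $\bi$ are Lipschitz and need not be gradients. Invariant measures of \eqref{mv} can be approximated by one trajectory $\zeta=(Z,W)$ of the self-interacting equation
\begin{equation}\label{si}
\d Z_t=W_t\,\d t,\qquad \d W_t=\big(b(Z_t,\Ec_t)-\gamma W_t\big)\d t+\sigma\,\d B_t,\qquad \Ec_t=\frac1t\int_0^t\delta_{\zeta_s}\,\d s.
\end{equation}
Throughout, $\zeta_0$ is a fixed point of $\R^{2d}$.

Cao and Du \cite{CD} proved that $\Ec_t$ converges to the invariant measure at a polynomial rate in expected Wasserstein distance, under dissipativity and weak interaction conditions that come from Schuh \cite{Sch}. Related error bounds, for first-order equations and for discrete schemes, are given in \cite{DJL,DRSW,CP,ABCK}. For stronger interactions, the almost sure behavior of first-order self-interacting diffusions is described by a deterministic flow on measures \cite{BLR,Kur}. For symmetric interactions on compact manifolds, Bena\"im and Raimond \cite{BR} gave conditions under which the unstable equilibria of this flow are avoided, following Pemantle \cite{Pem}.

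These results do not identify the probability that a long run returns a wrong answer. For Markov processes this is the subject of Donsker--Varadhan theory \cite{DV}, which Wu \cite{Wu} extended to damped Hamiltonian systems. With self-interaction, Budhiraja, Waterbury and Zoubouloglou \cite{BWZ} proved a large deviation principle for chains on a finite set. See also \cite{HT,CBG} for jump processes in the physics literature. We know of no long-time large deviation principle for a self-interacting diffusion.

We address this question for \eqref{si} and find three scales of probability. The first result covers the whole setting of \cite{CD}, and remains valid when any bounded Lipschitz kernel is added to $\bi$. The other two concern forces with $\be(x)+\bi(x,x')=-\kappa x+kx'+h(x,x')$, where $\kappa>0$, $k<\kappa$ and $h$ is bounded and Lipschitz.
\begin{enumerate}
\item \emph{Exponential.} The measures $\Ec_t$ satisfy a large deviation principle at speed $t$ (Theorem~\ref{thA}). The rate function is the analogue of the one in \cite{BWZ}.
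\item \emph{Subexponential.} That principle holds for $k<\kappa/2$ and fails for $k\ge\kappa/2$. In the latter case the cheapest deviations come from a large early excursion. We prove a full principle with a slower speed and a different rate function (Theorem~\ref{thB}). Jack and Harris \cite{JH} described this mechanism for a Gaussian random walk with memory. It cannot occur on a finite state space.
\item \emph{Polynomial.} The rate function vanishes exactly on the attractor of the limiting flow, and every point of the attractor is approached with probability at least $t^{-C}$ (Theorem~\ref{thC}). Regions of zero cost are known for two-color urns \cite{Fra}. For smooth $h$ we compute the exponent of the probability of staying near an invariant measure (Theorem~\ref{thD}). This is a quantitative counterpart of the non-convergence theorems of \cite{Pem,BR}. It requires neither symmetry nor hyperbolicity.
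\end{enumerate}

The first two upper bounds use the weak convergence method \cite{DE}. For the lower bound at speed $t$ we make the particle follow independent pieces of paths with prescribed marginals. This avoids any regularity theory for the degenerate generator. For the polynomial exponent we use the distance to an invariant manifold, as in \cite{Pem,BR}, but we need a whole flag of such manifolds, each relevant during its own range of times.

Section~\ref{results} states the theorems and Section~\ref{proofs} proves them. Three auxiliary propositions are proved in Section~\ref{aux}. Section~\ref{examples} treats two examples, one of them the model simulated in \cite{CD}.

We write $z=(x,v)$, $\mu(f)=\int f\,\d\mu$, $\bar\mu=\mu(x)$ and $\bar Z_t=\Ec_t(x)$. The set of probability measures on $\R^{2d}$ with a finite $p$-th moment is $\Pc_p$, and $\Pc_1$ carries the Wasserstein distance $\Wc_1$. The space $\BB=C_b(\R^d;\R^d)$ has the supremum norm $\|\cdot\|$, while $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We set $\langle t\rangle=1+t$. The letters $c,C$ denote positive constants that may change from line to line.

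\section{Main results}\label{results}
We use two sets of hypotheses. In both, $\be$ and $\bi$ are Lipschitz.

\begin{assum}\label{dis}
\emph{(i)} $\be(x)=-Kx+g(x)$, where $K$ is symmetric with smallest eigenvalue $\kappa>0$, the Lipschitz constant of $g$ satisfies $L_g<\gamma\sqrt{\kappa/2}$, and $\langle g(x)-g(x'),x-x'\rangle\le0$ when $|x-x'|$ is large.

\emph{(ii)} $|\bi(x,x')|\le C+L_\infty(|x|+|x'|)$ with $L_\infty<\tau\gamma\sqrt\kappa/3$, where $\tau=\min\{1/8,\gamma^{-2}\kappa/2-\gamma^{-4}L_g^2\}$.
\end{assum}

The hypotheses of \cite[Theorem 2.2]{CD} imply Assumption~\ref{dis}, since they bound the Lipschitz constant of $\bi$ by $\tau\gamma\sqrt{2\kappa}/12$. Here only the growth of $\bi$ is restricted.

\begin{assum}\label{lin}
$\be(x)+\bi(x,x')=-\kappa x+kx'+h(x,x')$, where $\kappa>0$, $\lambda:=k/\kappa<1$, and $h$ is bounded and Lipschitz.
\end{assum}

Assumption~\ref{lin} restricts neither the friction nor the size of $h$.

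For $\mu\in\Pc_1$, the generator with frozen interaction and its Donsker--Varadhan functional are
\[\Lc_\mu f=v\cdot\nabla_xf+(b(x,\mu)-\gamma v)\cdot\nabla_vf+\gamma\Delta_vf,\qquad
J(\nu|\mu)=\sup_{f\in C_c^\infty}\nu\big(-\Lc_\mu f-\gamma|\nabla_vf|^2\big).\]
A \emph{history} is a probability measure $\Gamma=\d s\,\nu_s(\d z)$ on $[0,1]\times\R^{2d}$ with uniform first marginal and finite first moment. Its running average and its action are
\[m_s=\frac1s\int_0^s\nu_r\,\d r,\qquad \Sc(\Gamma)=\int_0^1J(\nu_s|m_s)\,\d s.\]
We say that $\Gamma$ \emph{ends at} $m_1$. Define
\[I(\mu)=\inf\{\Sc(\Gamma):\Gamma\text{ ends at }\mu\}\quad\text{for }\mu\in\Pc_2,\qquad I(\mu)=\infty\quad\text{otherwise}.\]

\begin{theo}\label{thA}
Suppose that Assumption~\ref{dis} holds, or that Assumption~\ref{lin} holds with $\lambda<1/2$. Then $(\Ec_t)$ satisfies the large deviation principle in $(\Pc_1,\Wc_1)$ with speed $t$ and good rate function $I$. That is, $I$ has compact level sets, and for $O$ open and $\mathcal C$ closed,
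\[\liminf_{t\to\infty}\frac1t\log\PP(\Ec_t\in O)\ge-\inf_OI,\qquad
\limsup_{t\to\infty}\frac1t\log\PP(\Ec_t\in\mathcal C)\le-\inf_{\mathcal C}I.\]
\end{theo}

In the rest of this section Assumption~\ref{lin} is in force. The facts used in the definitions below are proved in Section~\ref{proofs}. The generator $\Lc_\mu$ has a unique invariant law $\Pi(\mu)$, and the invariant measures of \eqref{mv} in $\Pc_1$ are the fixed points of $\Pi$. An \emph{orbit} is a history with $\nu_s=\Pi(m_s)$ for almost every $s$. In the time variable $\log s$, it solves $\dot m=\Pi(m)-m$ on $(-\infty,0]$. Every orbit has an \emph{amplitude}
\[\theta=\lim_{s\to0}s^{1-\lambda}\bar m_s\in\R^d,\]
and $(m_s)$ is bounded in $\Pc_1$ exactly when $\theta=0$. The \emph{attractor} $\At$ is the set of endpoints of bounded orbits. It contains every invariant measure. Put
\[a_t=t\quad(\lambda<\tfrac12),\qquad a_t=t/\log t\quad(\lambda=\tfrac12),\qquad a_t=t^{2-2\lambda}\quad(\lambda>\tfrac12).\]
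Let $\Sigma_t$ be the variance of one coordinate of $\bar Z_t$ in the Gaussian model $h=0$. Then $\Sigma_*=\lim a_t\Sigma_t$ exists in $(0,\infty)$.

\begin{theo}\label{thB}
Suppose that Assumption~\ref{lin} holds with $1/2\le\lambda<1$. Then $(\Ec_t)$ satisfies the large deviation principle in $(\Pc_1,\Wc_1)$ with speed $a_t$ and good rate function
\[I_*(\mu)=\inf\Big\{\frac{|\theta|^2}{2\Sigma_*}:\text{ some orbit of amplitude $\theta$ ends at }\mu\Big\},\qquad\inf\emptyset=\infty.\]
\end{theo}

\begin{theo}\label{thC}
Suppose that Assumption~\ref{lin} holds. Then $\At$ is nonempty and compact. It is the zero set of $I$ if $\lambda<1/2$, and of $I_*$ if $\lambda\ge1/2$. There is a constant $C$ such that for every $\mu\in\At$ and $\rho>0$,
\[\PP\big(\Wc_1(\Ec_t,\mu)<\rho\big)\ge t^{-C}\quad\text{for all large }t.\]
\end{theo}

Now fix an invariant measure $\mu^*\in\Pc_1$. For $y\in\BB$, let $\pi^y$ be the invariant law of the Langevin dynamics with force $b(\cdot,\mu^*)+y$. The map
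\[\Psi(y)=b(\cdot,\pi^y)-b(\cdot,\mu^*)\]
is $C^1$ on $\BB$, and the \emph{response operator} $D=\Psi'(0)$ is compact. Let $\Lambda_1,\Lambda_2,\dots$ be its nonzero eigenvalues, repeated according to algebraic multiplicity, and set
\[\chi=\sum_i(\operatorname{Re}\Lambda_i-1)_+,\qquad
p_\rho(t)=\PP\big(\Wc_1(\Ec_s,\mu^*)<\rho\text{ for all }s\in[t^\rho,t]\big).\]

\begin{theo}\label{thD}
Suppose that Assumption~\ref{lin} holds and that $h(x,\cdot)\in C^{d+1}$, with derivatives bounded uniformly in $(x,x')$. Then
\[\liminf_{t\to\infty}\frac{\log p_\rho(t)}{\log t}\ge-\chi\quad\text{for every }\rho\in(0,1),\qquad
\lim_{\rho\to0}\limsup_{t\to\infty}\frac{\log p_\rho(t)}{\log t}=-\chi.\]
\end{theo}

\begin{re}\rm
Under Assumption~\ref{lin} the theorems give a dichotomy for the error probability $\PP(\Wc_1(\Ec_t,\mu^*)\ge\rho)$. If $\At=\{\mu^*\}$, it is eventually at most $e^{-c(\rho)a_t}$ for every $\rho>0$. Otherwise it is eventually at least $t^{-C}$ for small $\rho$.
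\end{re}

\begin{re}\rm
The exponent $\chi$ has the same form as the rate at which volume escapes from a hyperbolic fixed point \cite{BoR}. Theorem~\ref{thD} concerns a stay near $\mu^*$. For the single-time event $\{\Wc_1(\Ec_t,\mu^*)<\rho\}$ it gives only the lower bound.
\end{re}

\section{Proofs of Theorems \ref{thA}--\ref{thD}}\label{proofs}
\subsection{Preliminaries}
Since the noise is additive and the drift is Lipschitz in the path, the solution of \eqref{si} is a continuous function of $B$. A \emph{control} on $[0,t]$ is a progressively measurable process $u$, on any filtered space carrying a Brownian motion $B$, with finite \emph{cost} $\frac12\E\int_0^t|u|^2$. A superscript $u$ means that $B$ is replaced by $B+\int u$. We use three known facts. In the first two, $\mathcal G$ is a Borel set of paths on $[0,t]$.
\begin{itemize}
\item[(F1)] If $u$ has cost $H$ and $\PP(\zeta^u\in\mathcal G)=p>0$, then $\log\PP(\zeta\in\mathcal G)\ge-(H+\log2)/p$.
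\item[(F2)] If $\PP(\zeta\in\mathcal G)>0$, there is a control of cost $-\log\PP(\zeta\in\mathcal G)$ with $\zeta^u\in\mathcal G$ almost surely.
\item[(F3)] Let $\nu\in\Pc_1$ and $w\in L^1(\nu)$ satisfy $\nu(v\cdot\nabla_xf+w\cdot\nabla_vf+\gamma\Delta_vf)=0$ for all $f\in C_c^\infty$. Then on any bounded time interval the equation $\d X=V\d t$, $\d V=w(X,V)\d t+\sigma\d B$ has a weak solution whose marginals all equal $\nu$.
\end{itemize}
Fact (F1) is the entropy inequality, combined with the bound of the relative entropy of $B+\int u$ by the cost \cite[Proposition 1]{Leh}. Fact (F2) is F\"ollmer's theorem \cite[Theorem 2]{Leh}, applied to the conditioned Wiener measure. Fact (F3) is the superposition principle \cite[Theorem 2.5]{Tre}. We also use Hardy's inequality: for $\lambda<1/2$, the kernel $s^{-\lambda}t^{\lambda-1}\mathbf 1_{s<t}$ has norm $(1/2-\lambda)^{-1}$ on $L^2(0,\infty)$.

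Let $M(x,v)=(v,-\kappa x-\gamma v)$, so that $|e^{tM}|\le Ce^{-ct}$. The proofs of the next three propositions are postponed to Section~\ref{aux}.

\begin{prop}\label{green}
Under Assumption~\ref{lin} there are a scalar kernel $G$ and a matrix kernel $\hat G$ with
\[|G(t,s)|\le C\langle s\rangle^{-\lambda}\langle t\rangle^{\lambda-1},\qquad
|\hat G(t,s)|\le Ce^{-c(t-s)}+C\langle s\rangle^{-\lambda}\langle t\rangle^{\lambda-1},\]
such that
\[\bar Z^u_t-\sigma\int_0^tG(t,s)u_s\,\d s\qquad\text{and}\qquad\zeta^u_t-\sigma\int_0^t\hat G(t,s)u_s\,\d s\]
are bounded in every $L^p$, uniformly in $t$ and $u$. Moreover, $\Sigma_t=\sigma^2\int_0^tG(t,s)^2\d s$ and $a_t\Sigma_t\to\Sigma_*\in(0,\infty)$. The limit is $\sigma^2\kappa^{-2}/(1-2\lambda)$ for $\lambda<1/2$, and $\sigma^2\kappa^{-2}$ for $\lambda=1/2$.
\end{prop}

The other two propositions concern the equation
\begin{equation}\label{forced}
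\d\xi_r=M\xi_r\,\d r+\big(0,\;F_r(\xi^x_r)\,\d r+\sigma\,\d B_r\big),\qquad F_r\in\BB,
\end{equation}
where $\xi^x$ is the position. For constant $F_r=F$, Girsanov's theorem gives a unique weak solution, with semigroup $P^F_t$. Put $|\phi|_{(q)}=\sup_z|\phi(z)|/(1+|z|)^q$.

\begin{prop}\label{frozen}
Let $R,q\ge1$ and $\|F\|\le R$. The semigroup $P^F$ has a unique invariant law $\pi_F$, and $\pi_F(|z|^q)\le C$. The map $F\mapsto\pi_F$ is Lipschitz and $C^1$ for the norm dual to $|\cdot|_{(q)}$. The operator $\mathsf S_F=\int_0^\infty(P_t^F-\pi_F)\d t$ is bounded for $|\cdot|_{(q)}$ and Lipschitz in $F$. All constants are uniform over $\|F\|\le R$.
\end{prop}

\begin{prop}\label{aver}
Let $\xi$ solve \eqref{forced} from time $s$, with $F_r$ adapted, $\|F_r\|\le R$, and $\|\xi_s\|_p\le C_p$ for all $p$. Let $\phi_r$ be deterministic functions with $|\phi_r|_{(q)}\le R$. For $j\in\{s,s+1,\dots\}$ set
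\[\Delta_j=\sup_{j\le r\le j+1}\big(\|F_r-F_j\|+|\phi_r-\phi_j|_{(q)}\big),\qquad
N_t=\int_s^t\big(\phi_r(\xi_r)-\pi_{F_r}(\phi_r)\big)\d r.\]

\emph{(i)} For $p\ge2$, we have $\|N_t\|_p\le C\big(1+\sqrt{t-s}+\sum_{j\le t-1}\|\Delta_j\|_{2p}\big)$.

\emph{(ii)} Let $\phi_r=\phi$ be a Lipschitz function of $x$ with values in $\R^n$, and let $F^*\in\BB$ be Lipschitz. Fix $L>1$. Consider a sequence of such processes on $[s,Ls]$, with $s\to\infty$ and the same $R$ and $C_p$. Suppose that $\sup_r\|F_r-F^*\|_p\to0$ and $\sum_j\|\Delta_j\|_p=O(1)$ for all $p$. Then the finite-dimensional laws of $(s^{-1/2}N_{s\vartheta})_{1\le\vartheta\le L}$ converge to those of a Brownian motion started at time $1$. Its covariance depends only on $F^*$ and $\phi$. It is nondegenerate unless a nontrivial linear combination of the components of $\phi$ is constant.
\end{prop}

\emph{The action.} Equip the histories with the $\Wc_1$ topology. For $f\in C_c^\infty((0,1)\times\R^{2d})$, put
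\[\Sc_f(\Gamma)=\Gamma\big(-\Lc_{m_s}f-\gamma|\nabla_vf|^2\big).\]
Convergence of histories implies convergence of each $m_s$, $s>0$, with locally uniform bounds on the first moments. Hence $\Sc_f$ is continuous.

Clearly $\Sc':=\sup_f\Sc_f\le\Sc$. If $\Sc'<\infty$, scaling $f$ gives $\Gamma(\Lc_{m_s}f)^2\le4\gamma\Sc'\,\Gamma(|\nabla_vf|^2)$. The Riesz theorem then provides $\mathsf u\in L^2(\Gamma)$ with $\frac12\Gamma(|\mathsf u|^2)\le\Sc'$ such that, for almost every $s$,
\begin{equation}\label{stat}
\nu_s\big(\Lc_{m_s}f+\sigma\mathsf u(s,\cdot)\cdot\nabla_vf\big)=0\qquad\text{for all }f\in C_c^\infty(\R^{2d}).
\end{equation}
By Young's inequality, \eqref{stat} implies $J(\nu_s|m_s)\le\frac12\nu_s(|\mathsf u(s,\cdot)|^2)$. So $\Sc=\Sc'$, and this equals $\frac12\Gamma(|\mathsf u|^2)$ when finite. In particular $\Sc$ is lower semicontinuous. The supremum may be taken over a fixed countable family of functions $f$.

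\emph{Orbits.} Suppose that Assumption~\ref{lin} holds, and write $h(x,\mu)=\int h(x,x')\mu(\d z')$. After a translation by $(\lambda\bar\mu,0)$, the dynamics generated by $\Lc_\mu$ is of the form \eqref{forced} with $\|F\|\le\sup|h|$. By Proposition~\ref{frozen}, $\Pi(\mu)$ is well defined and
\begin{equation}\label{pimom}
\Pi(\mu)\big(|z-(\lambda\bar\mu,0)|^q\big)\le C_q.
\end{equation}
By (F3) and uniqueness for Lipschitz equations, $J(\nu|\mu)=0$ for $\nu\in\Pc_1$ exactly when $\nu=\Pi(\mu)$. Thus the orbits are the histories of zero action. Along an orbit, \eqref{pimom} gives $|(s^{1-\lambda}\bar m_s)'|\le Cs^{-\lambda}$. So the amplitude exists, and
\begin{equation}\label{amp}
|\bar m_s-s^{\lambda-1}\theta|\le C,\qquad|(\bar m_s-s^{\lambda-1}\theta)'|\le C/s,
\end{equation}
with $C$ independent of the orbit.

\subsection{Deviations at speed $t$}
The hypotheses of Theorem~\ref{thA} enter only through Lipschitz continuity and the following bound.

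\begin{lemma}\label{gain}
Under the hypotheses of Theorem~\ref{thA}, every control satisfies
\[\E\int_0^t|\zeta^u_r|^2\d r\le C\Big(1+t+\E\int_0^t|u_r|^2\d r\Big).\]
\end{lemma}
\begin{proof}
Under Assumption~\ref{lin}, apply Proposition~\ref{green} and Hardy's inequality.

Under Assumption~\ref{dis} we use the norm $\mathsf r$ of \cite{Sch,CD}, given by
\[\mathsf r^2=\gamma^{-2}\langle Kx,x\rangle+\tfrac12\gamma^{-2}|v|^2+\tfrac12|(1-2\tau)x+\gamma^{-1}v|^2.\]
It satisfies $|\nabla_v\mathsf r^2|\le2\mathsf r/\gamma$ and $|x|\le\gamma\kappa^{-1/2}\mathsf r$. We also have
\begin{align*}
&v\cdot\nabla_x\mathsf r^2+(\be-\gamma v)\cdot\nabla_v\mathsf r^2+2\tau\gamma\mathsf r^2\\
&\quad=-\frac{1-4\tau}\gamma\langle Kx,x\rangle+\tau\gamma(1-2\tau)^2|x|^2-\frac{|v|^2}\gamma+\frac{2\langle v,g\rangle}{\gamma^2}+\frac{1-2\tau}\gamma\langle x,g\rangle\le C(1+\mathsf r).
\end{align*}
The last step uses $2\gamma^{-2}\langle v,g\rangle\le\gamma^{-1}|v|^2+\gamma^{-3}|g|^2$, the bound $\langle x,g\rangle\le C(1+|x|)$, and the definition of $\tau$.

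Let $[\,\cdot\,]$ be the norm of $L^2(\Omega\times[0,t])$, and evaluate $\mathsf r$ along $\zeta^u$. By Hardy's inequality with $\lambda=0$, the interaction force has norm at most $C\sqrt t+3L_\infty[Z^u]$. It\^o's formula therefore gives
\[2\tau\gamma[\mathsf r]^2\le C(1+t)+C[\mathsf r]\big(\sqrt t+[u]\big)+6L_\infty\kappa^{-1/2}[\mathsf r]^2.\]
Since $6L_\infty\kappa^{-1/2}<2\tau\gamma$, the claim follows.
\end{proof}

\begin{lemma}\label{compact}
Let $t\to\infty$ along a sequence. Let $u=u^t$ be controls of cost $\ell t+o(t)$ with $\E\int_0^t|\zeta^u|^p\le Ct$ for some $p>1$. Then the random histories $\Gamma^t=\d s\,\delta_{\zeta^u_{ts}}$ are tight. Every limit in law satisfies $\E\,\Gamma(|z|^p)<\infty$ and $\E\,\Sc(\Gamma)\le\ell$.
\end{lemma}
\begin{proof}
The moment bound gives tightness and passes to the limit. The running average of $\Gamma^t$ is $\Ec^u_{ts}$. It\^o's formula for $f(r/t,\zeta^u_r)$ gives
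\[\Sc_f(\Gamma^t)=\frac1t\int_0^t\big(\sigma u\cdot\nabla_vf-\gamma|\nabla_vf|^2\big)\d r+o(1)\le\frac1{2t}\int_0^t|u|^2\d r+o(1),\]
with errors tending to zero in $L^1$. Take the maximum over finitely many $f$, including $f=0$, and apply Fatou's lemma. Then let the finite family increase to the countable one.
\end{proof}

\begin{lemma}\label{recover}
Let $\Gamma$ be a history with $\Gamma(|z|^2)+\Sc(\Gamma)<\infty$. There are controls $u=u^t$ of cost $t\Sc(\Gamma)+o(t)$ such that $\Ec^u_t\to m_1$ in probability.
\end{lemma}
\begin{proof}
Take $\mathsf u$ as in \eqref{stat} and put $w(s,z)=b(x,m_s)+\kappa x+\sigma\mathsf u(s,z)$. Hardy's inequality shows that $s\mapsto m_s(|z|)$ is square integrable, so $w\in L^2(\Gamma)$.

Let $n$ be a power of $2$ of order $\sqrt t$, and divide $[0,1]$ into $n$ equal intervals. Let $\nu^j$ be the average of $\nu_s$ over the $j$-th interval. Let $w_n(s,z)$ be the conditional expectation of $w$ under $\Gamma$, given $z$ and the interval containing $s$. By martingale convergence, $w_n\to w$ in $L^2(\Gamma)$.

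Average \eqref{stat} over the $j$-th interval and apply (F3). On the corresponding time block of length $t/n$ we obtain a solution of
\[\d\xi_r=M\xi_r\,\d r+\big(0,\;w_n(r/t,\xi_r)\,\d r+\sigma\,\d B_r\big)\]
with constant marginal $\nu^j$. Take the blocks independent and concatenate their Brownian motions. The resulting process $\xi$ jumps between blocks. Define a continuous process by
\[\d\hat\zeta_r=M\hat\zeta_r\,\d r+\big(0,\;w_n(r/t,\xi_r)\,\d r+\sigma\,\d B_r\big),\qquad\hat\zeta_0=\zeta_0.\]
Then $\hat\zeta=\zeta^u$ for the control given by $\sigma u_r=w_n(r/t,\xi_r)-\kappa\hat Z_r-b(\hat Z_r,\hat\Ec_r)$.

Within each block, $\hat\zeta-\xi$ evolves by $e^{rM}$. The second moments of its initial value and its jumps sum to at most $Cn$. Hence
\begin{equation}\label{follow}
\E\int_0^t|\hat\zeta_r-\xi_r|^2\d r\le Cn=o(t).
\end{equation}

Let $\Ec^\xi$ be the empirical measure of $\xi$. For fixed $s>0$ and bounded $\phi$, the variable $\Ec^\xi_{ts}(\phi)$ has mean $m_s(\phi)+O(1/n)$ and variance $O(1/n)$. The second moments are bounded in mean, so $\Ec^\xi_{ts}\to m_s$ in $\Wc_1$, in probability. With \eqref{follow} this gives $\hat\Ec_t\to m_1$. Moreover,
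\begin{equation}\label{follow2}
\E\int_0^1\Wc_1(\hat\Ec_{ts},m_s)^2\d s\to0.
\end{equation}
Indeed, \eqref{follow} and Hardy's inequality allow us to replace $\hat\Ec$ by $\Ec^\xi$. By Hardy's inequality again, projecting $\Ec^\xi_{ts}$ and $m_s$ onto the ball of radius $R$ causes a squared error of at most $C\Gamma(|z|^2\mathbf 1_{|z|>R})$. For the projected measures, bounded convergence applies.

Let $(S,z)$ have law $\Gamma$, and let $S'$ be a fresh uniform point of the interval containing $S$. By \eqref{follow} and \eqref{follow2},
\[\Big(\frac{\sigma^2}t\E\int_0^t|u|^2\Big)^{1/2}=\big\|w_n(S,z)-\kappa x-b(x,m_{S'})\big\|_2+o(1).\]
We have $\Wc_1(m_S,m_{S'})\to0$ in $L^2$, by continuity of $m$ on $(0,1]$ and uniform integrability. So the right side tends to $\sigma\Gamma(|\mathsf u|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thA}]
Lemma~\ref{recover} and (F1) give the lower bound.

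Let $\mathcal C$ be closed, and suppose that $-t^{-1}\log\PP(\Ec_t\in\mathcal C)\to\ell<\infty$ along a sequence. Take the controls given by (F2). By Lemmas~\ref{gain} and~\ref{compact}, there is a random history that ends in $\mathcal C\cap\Pc_2$ almost surely and has $\E\,\Sc\le\ell$. Hence $\inf_{\mathcal C}I\le\ell$.

Finally, Lemmas~\ref{gain} and~\ref{recover} with Fatou's lemma show that $\Gamma(|z|^2)\le C(1+\Sc(\Gamma))$ whenever the left side is finite. So the histories with finite second moment and action at most $\ell$ form a compact set. Therefore the infimum defining $I$ is attained when finite, and $I$ is good.
\end{proof}

\subsection{Slower deviations and the attractor}
From now on Assumption~\ref{lin} holds. The next lemma shows that it is cheap to follow an orbit, however unstable the orbit may be.

\begin{lemma}\label{track}
Consider an orbit of amplitude $\theta$, and let $1\le r_0\le t$ satisfy $|\theta|(t/r_0)^{1-\lambda}\le r_0$. Suppose that a control on $[0,r_0]$ achieves
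\[\|\zeta^u_{r_0}\|_p\le C_pr_0\quad\text{for all }p,\qquad\|\bar Z^u_{r_0}-\bar m_{r_0/t}\|_2\le C.\]
Extend it to $[r_0,t]$ by $\sigma u_r=b(Z^u_r,m_{r/t})-b(Z^u_r,\Ec^u_r)$. Then, for all $1$-Lipschitz $\phi$ and $r\in[r_0,t]$,
\begin{equation}\label{tr}
\Big\|\int_{r_0}^r\big(\phi(\zeta^u_{r'})-\Pi(m_{r'/t})(\phi)\big)\d r'\Big\|_4\le C(r_0+\sqrt r),
\end{equation}
and $\E\int_{r_0}^t|u|^2\le C(r_0+\log t)$. The constants do not depend on the orbit, $r_0$ or $t$.
\end{lemma}
\begin{proof}
After time $r_0$ the particle feels the deterministic force $b(\cdot,m_{r/t})$. Put $c_r=\lambda(r/t)^{\lambda-1}\theta$ and $\mathbf c_r=(c_r,\dot c_r)$. Then $|\ddot c|+|\dddot c|\le C|\dot c|\le C$ and $\int_{r_0}^t|\dot c|\le Cr_0$. The process $\xi=\zeta^u-\mathbf c$ solves \eqref{forced} with
\[F_r(x)=k\big(\bar m_{r/t}-(r/t)^{\lambda-1}\theta\big)+h(x+c_r,m_{r/t})-\gamma\dot c_r-\ddot c_r.\]
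By \eqref{amp}, $F_r$ is bounded and varies at speed at most $C(1/r+|\dot c_r|)$.

We have $\|\xi_r\|_p\le C(1+r_0e^{-c(r-r_0)})$. So the interval $[r_0,2r_0]$ contributes $O(r_0)$ to \eqref{tr}, and afterwards all moments of $\xi$ are bounded. Apply Proposition~\ref{aver}(i) from time $2r_0$, with $\phi_r=\phi(\cdot+\mathbf c_r)-\phi(\mathbf c_r)$. By Proposition~\ref{frozen}, the translate of $\pi_{F_r}$ by $\mathbf c_r$ is within $\Wc_1$ distance $C|\dot c_r|$ of $\Pi(m_{r/t})$. This proves \eqref{tr}.

Write $N_r(\phi)$ for the integral in \eqref{tr}. Since $b$ is affine in the measure,
\[r\sigma u_r=r_0\big(b(Z^u_r,m_{r_0/t})-b(Z^u_r,\Ec^u_{r_0})\big)-kN_r(x)-N_r(h(x_1,\cdot))\big|_{x_1=Z^u_r}.\]
The first two terms are $O(r_0+\sqrt r)$ in $L^2$. The third is $O(r_0)$ when $r\le2r_0+1$. For larger $r$ it changes by $O(1)$ if $N_r$ is replaced by $N_{r-1}$.

When $F=0$, the position at time $1$ of \eqref{forced}, started from $z$, has a Gaussian density bounded by $C(1+|z|)^{d+1}(1+|x|)^{-d-1}$. Girsanov's theorem on $[r-1,r]$ and two applications of the Cauchy--Schwarz inequality therefore give
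\[\E\,\psi(\xi^x_r)\le C\sup_x\|\psi(x)\|_2\]
for every nonnegative random function $\psi$ known at time $r-1$. Take $\psi(x)=|N_{r-1}(h(x+c_r,\cdot))|^2$ and use \eqref{tr}. We obtain $\E|u_r|^2\le C(r_0^2/r^2+1/r)$, which integrates to the stated bound.
\end{proof}

Convergence in $\Wc_1$ is weak convergence together with convergence of the integral of $|z|$. So \eqref{tr} implies
\begin{equation}\label{end}
\Ec^u_t\to m_1\text{ in probability,}\qquad\text{provided that}\quad\frac1t\E\int_0^{r_0}(1+|\zeta^u|)\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thB}]
We first show that
\begin{equation}\label{threehalf}
\E\int_0^t|\zeta^u|^{3/2}\le Ct\qquad\text{for controls of cost }O(a_t).
\end{equation}
In Proposition~\ref{green}, the exponential part of the bound on $\hat G$ acts boundedly on $L^2$. For the other part, $\int_0^t\langle s\rangle^{-2\lambda}\d s\le Ct^{2-2\lambda}/a_t$. Its contribution at time $r$ is thus at most $C(r/t)^{\lambda-1}(a_t^{-1}\int_0^t|u|^2)^{1/2}$. Since $\frac32(1-\lambda)<1$, \eqref{threehalf} follows.

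\emph{Upper bound.} Let $\mathcal C$ be closed, and suppose that $-a_t^{-1}\log\PP(\Ec_t\in\mathcal C)\to\ell<\infty$ along a sequence. The controls given by (F2) have cost $o(t)$. By \eqref{threehalf} and Lemma~\ref{compact}, a subsequence of their histories converges in law to a random orbit ending in $\mathcal C$. For fixed $s>0$, Proposition~\ref{green} gives
\[\|\bar Z^u_{ts}\|_2\le\Big(\Sigma_{ts}\,\E\int_0^t|u|^2\Big)^{1/2}+C,\qquad a_t\Sigma_{ts}\to\Sigma_*s^{2\lambda-2}.\]
Hence $\|\bar m_s\|_2\le s^{\lambda-1}\sqrt{2\ell\Sigma_*}+C$. Letting $s\to0$ gives $\E|\theta|^2\le2\ell\Sigma_*$, so $\inf_{\mathcal C}I_*\le\ell$.

\emph{Lower bound.} Fix an orbit of amplitude $\theta$, and put $r_0=a_t/\log t$. On $[0,r_0]$ use the deterministic control
\[u_s=\sigma G(r_0,s)\,\Sigma_{r_0}^{-1}(t/r_0)^{1-\lambda}\theta.\]
Its cost is
\[\frac{(t/r_0)^{2-2\lambda}|\theta|^2}{2\Sigma_{r_0}}=\frac{|\theta|^2}{2\Sigma_*}a_t+o(a_t).\]
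For $\lambda=1/2$ this uses $\log r_0\sim\log t$. By Proposition~\ref{green} and \eqref{amp}, $\bar Z^u_{r_0}-\bar m_{r_0/t}$ is bounded in $L^2$, and $\|\zeta^u_{r_0}\|_p\le C_p\sqrt{a_t}\le C_pr_0$. Also $t^{1-\lambda}=o(r_0)$. So Lemma~\ref{track} applies, and the extension to $[0,t]$ costs $o(a_t)$. The condition in \eqref{end} follows from \eqref{threehalf} and H\"older's inequality. Now apply (F1).

\emph{Goodness.} By \eqref{pimom} and \eqref{amp}, the orbits with $|\theta|\le R$ have bounded moments of order $3/2$. A limit of orbits is an orbit, because $\Sc$ is lower semicontinuous. The amplitude is continuous by \eqref{amp}. So these orbits form a compact set. Hence $I_*$ is good, and its defining infimum is attained when finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thC}]
For $\lambda\ge1/2$, attainment of the infimum gives $\{I_*=0\}=\At$.

For $\lambda<1/2$, we have $I(\mu)=0$ exactly when an orbit with finite second moment ends at $\mu$. For such an orbit $\int_0^1|\bar m_s|^2\d s<\infty$ by Hardy's inequality, so \eqref{amp} forces $\theta=0$. Conversely, $\theta=0$ gives a finite second moment by \eqref{pimom}. Thus $\{I=0\}=\At$.

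The zero set of the good rate function in a large deviation principle is nonempty and compact.

For $\mu\in\At$, apply Lemma~\ref{track} to a bounded orbit ending at $\mu$, with $r_0=1$ and $u=0$ on $[0,1]$. The cost is at most $C(1+\log t)$. Conclude by \eqref{end} and (F1).
\end{proof}

\subsection{Staying near an invariant measure}
We now prove Theorem~\ref{thD}. Put
\[F^*=k\bar\mu^*+h(\cdot,\mu^*),\qquad H(z)=kx+h(\cdot,x)-F^*\in\BB,\qquad y_r=\Ec_r(H).\]
Then $\zeta$ solves \eqref{forced} with $F_r=F^*+y_r$, and $\Psi(y)=\pi_{F^*+y}(H)$. The map $H$ is Lipschitz, so $\|y_r\|\le C\Wc_1(\Ec_r,\mu^*)$. The range of $H(z)/(1+|z|)^2$ is relatively compact. Hence $\nu\mapsto\nu(H)$ is a compact operator for the norm dual to $|\cdot|_{(2)}$. By Proposition~\ref{frozen}, $\Psi$ is $C^1$ and $D$ is compact.

Localize $h(x,\cdot)$ by a smooth partition of unity indexed by $l\in\mathbb Z^d$, and expand each piece in a Fourier series indexed by $l'\in\mathbb Z^d$. This gives
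\[h(x,x')=\sum_{l,l'}c_{l,l'}(x)\phi_{l,l'}(x'),\qquad\|c_{l,l'}\|\le C(1+|l'|)^{-d-1},\quad|\phi_{l,l'}|_{(d+1)}\le C(1+|l|)^{-d-1}.\]
By Minkowski's inequality, Proposition~\ref{aver}(i) therefore holds for the $\BB$-valued function $H$.

From a time $s_0$ chosen below, we replace $y_r$ in the force by $\hat y_r=y_r/\max(1,\|y_r\|)$. This does not affect events on which $\|y_r\|\le1$ throughout $[s_0,t]$. All moments of $\zeta_r$ remain bounded in time.

Let $\alpha_1>\dots>\alpha_n>0$ be the distinct positive values of $\operatorname{Re}\Lambda_i-1$, and put $\alpha_{n+1}=0$. For $1\le j\le n$, let $P_j$ be the spectral projection of $D$ for the eigenvalues with real part at least $1+\alpha_j$. Its range $\BB_j$ is finite-dimensional. Set $P_0=0$, $P_{n+1}=\mathrm{Id}$, and
\[\chi_j=\operatorname{tr}\big((D-\tfrac12)|_{\BB_j}\big),\qquad\chi_0=0,\qquad\beta_j=\frac{\alpha_j}{\alpha_j+1/2}.\]
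Summation by parts gives
\begin{equation}\label{sum}
\sum_{j=1}^n\chi_j(\beta_j-\beta_{j+1})=\chi.
\end{equation}
The proof follows this formula. The directions in $\BB_j$ must stay at the scale of the noise until time $t^{\beta_j}$. Keeping them there costs $\chi_j$ per unit of logarithmic time.

\medskip
\emph{Step 1: passing from time $s$ to time $Ls$.} Fix $L\ge2$. Let $\Phi$ be the time-$\log L$ map of $\dot y=\Psi(y)-y$, and set $T=\Phi'(0)=L^{D-1}$ and $A=L^{D-1/2}$. For small $\rho_0>0$, call the time $s$ \emph{good} if $\|y_s\|\le\rho_0$ and $|\zeta_s|\le s^{1/4}$. Put
\[\Xi=\sqrt{Ls}\,\big(y_{Ls}-\Phi(y_s)\big).\]
We claim the following, conditionally on the past at a large good time $s$ and uniformly over that past.
\begin{itemize}
\item[(a)] $\|\Xi\|_p\le C_{L,p}$ for every $p$.
\item[(b)] With probability tending to one as $s\to\infty$, we have $|\zeta_{Ls}|\le(Ls)^{1/4}$ and $\sup_{[s,Ls]}\|y_r\|\le C_L\|y_s\|+s^{-1/4}$.
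\item[(c)] As $\rho_0\to0$ and $s\to\infty$, the law of $P_n\Xi$ tends to that of $A\mathbf g$. Here $\mathbf g$ is a centered Gaussian vector in $\BB_n$ whose covariance is bounded above and below uniformly in $L$.
\end{itemize}
To prove this, let $\tilde y$ solve $(r\tilde y_r)'=\Psi(\tilde y_r)$ with $\tilde y_s=y_s$, and put $e=y-\tilde y$. Then
\[re_r=\int_s^r\big(\Psi(\hat y)-\Psi(\tilde y)\big)+N_r,\qquad N_r=\int_s^r\big(H(\zeta)-\Psi(\hat y)\big).\]
The first $\log^2s$ units of time contribute $O(s^{1/4})$ to $N$ in every $L^p$. Afterwards the moments of $\zeta$ are bounded, and $\|\Delta_j\|_p\le C/s$ because $r\dot y_r=H(\zeta_r)-y_r$. Proposition~\ref{aver}(i) and Gronwall's inequality give $\|e_r\|_p\le C_{L,p}s^{-1/2}$. This proves (a). With a union bound over unit intervals, it also proves (b).

Since $\Psi$ is $C^1$, replacing $\Psi(\hat y)-\Psi(\tilde y)$ by $De$ causes an error $o(\sqrt s)$ in $L^2$ in the limit considered in (c). Solving the resulting linear equation gives
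\[\Xi=A\,s^{-1/2}\int_s^{Ls}(r/s)^{-D}\,\d N_r+o(1).\]
Apply Proposition~\ref{aver}(ii) to $\phi=P_nH$. If $\ell(P_nH)$ is constant for a linear form $\ell$ on $\BB_n$, then $\ell P_n\Psi$ is constant, so $\ell P_nD=0$. As $D$ is invertible on $\BB_n$, we get $\ell=0$. The limiting covariance $Q$ is therefore nondegenerate.

Integrate by parts in the last display, and approximate by Riemann sums using Proposition~\ref{aver}(i). This gives (c), with covariance $\int_1^L\vartheta^{-D}Q(\vartheta^{-D})^{\mathsf T}\d\vartheta$. The integral converges as $L\to\infty$, because the eigenvalues of $D$ on $\BB_n$ have real part larger than $1$.

\medskip
\emph{Step 2: coordinates.} Fix $\eps>0$ smaller than a third of every gap $\alpha_j-\alpha_{j+1}$. The remaining parameters are chosen in this order: $L$ large, $R$ large, $\delta$ small, $\rho_0$ small, $t$ large. By the spectral radius formula, for large $L$,
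\begin{equation}\label{spec}
\|Tw\|\ge2L^{\alpha_j-\eps}\|w\|\quad(w\in\BB_j,\ j\le n),\qquad\|T(\mathrm{Id}-P_{j-1})\|\le\tfrac12L^{\alpha_j+\eps/2}\quad(j\le n+1).
\end{equation}
Let $\mathcal R$ be $\Phi-T$ composed with the radial retraction onto the ball of radius $\rho_0$. For small $\rho_0$ it is $\delta$-Lipschitz, and $\hat\Phi=T+\mathcal R$ agrees with $\Phi$ on that ball.

For $j\le n$, let $\mathcal M_j$ be the set of points whose iterates $w_l$ under $\hat\Phi$ are $O(L^{l(\alpha_j+\alpha_{j+1})/2})$. Such sequences are the solutions of the Lyapunov--Perron equation
\[w_l=T^l(\mathrm{Id}-P_j)w_0+\sum_{i<l}T^{l-1-i}(\mathrm{Id}-P_j)\mathcal R(w_i)-\sum_{i\ge l}T^{l-1-i}P_j\mathcal R(w_i).\]
Given $(\mathrm{Id}-P_j)w_0$, the right side is a contraction in the weighted supremum norm. So $\mathcal M_j$ is the graph of a map $\psi_j:\ker P_j\to\BB_j$ with $\psi_j(0)=0$ and Lipschitz constant $O_L(\delta)$. Put $\mathcal M_{n+1}=\{0\}$. These sets are forward invariant and decrease with $j$.

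Define $\eta_j(y)=P_jy-\psi_j(y-P_jy)$ for $1\le j\le n$, together with $\eta_0=0$ and $\eta_{n+1}(y)=y$. Then $y-\eta_j(y)\in\mathcal M_j$. For $w\in\mathcal M_j$ we have $\eta_j(w+e)=P_je+O_L(\delta\|e\|)$. Invariance and nesting therefore give
\begin{align}
\eta_j(\hat\Phi(y)+e)&=T\eta_j(y)+P_je+O_L\big(\delta(\|\eta_j(y)\|+\|e\|)\big),\label{eta1}\\
\eta_i(y)&=P_i\eta_j(y)+O_L(\delta\|\eta_j(y)\|)\qquad(i<j).\label{eta2}
\end{align}
Let $s_l=s_0L^l$ and $Y^j_l=\sqrt{s_l}\,\eta_j(y_{s_l})$. Let $\Xi_{l+1}$ be the variable of Step 1 for $s=s_l$. If $s_l$ is good, then
\begin{equation}\label{rec}
Y^j_{l+1}=AY^j_l+P_j\Xi_{l+1}+O_L\big(\delta(\|Y^j_l\|+\|\Xi_{l+1}\|)\big).
\end{equation}
For $j\le n$, the restriction of $A$ to $\BB_j$ has determinant $L^{\chi_j}$ and expands by at least $2\sqrt L$.

\medskip
\emph{Step 3: the upper bound.} We may assume $n\ge1$. Let $\mathcal U(Y)=(1+\|Y\|)^{-q}$ with $q=2\chi_n+1$. Note that $q>\dim\BB_n$. For $Y\in\BB_j$,
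\begin{equation}\label{gauss}
\E\,\mathcal U\big(A(Y+P_j\mathbf g)\big)\le C_0L^{-\chi_j}\mathcal U(Y),
\end{equation}
with $C_0$ independent of $L$. Indeed, on the ball of radius $(1+\|Y\|)/4$ about the origin, the density of $Y+P_j\mathbf g$ is at most $C\mathcal U(Y)$, and $\int\mathcal U(Aw)\d w=CL^{-\chi_j}$. Outside that ball, $\mathcal U(Aw)\le CL^{-q/2}\mathcal U(Y)$.

We deduce that at good times
\begin{equation}\label{super}
\E\big[\mathcal U(Y^j_{l+1})\mid\mathcal F_{s_l}\big]\le L^{-\chi_j+\eps}\,\mathcal U(Y^j_l).
\end{equation}
Write $Y=Y^j_l$, and suppose first that $\|Y\|>R$. By (a), the event $\|\Xi_{l+1}\|>\|Y\|^{1/2}$ has probability at most $C_L\|Y\|^{-q-1}$. Off this event, \eqref{rec} gives $\|Y^j_{l+1}\|\ge\sqrt L\|Y\|$. So the left side of \eqref{super} is at most $(2^qL^{-q/2}+C_L/R)\mathcal U(Y)$, which suffices for large $R$. For $\|Y\|\le R$, use (a), (c), \eqref{rec}, \eqref{gauss}, and the fact that $\mathcal U$ is bounded and Lipschitz.

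Now take $s_0=t^\rho$, with $\rho<\beta_n$ so small that $\|y_s\|\le\rho_0$ on $[s_0,t]$ whenever the event defining $p_\rho(t)$ occurs. Remove from that event a set of probability $O(t^{-p})$ for every $p$. We may then assume that all times $s_l\le t$ are good and that the corresponding $\|\Xi_l\|$ are at most $t^\eps$.

If $\|Y^j_l\|>t^{2\eps}$, then by \eqref{spec} and \eqref{rec} this norm grows by a factor of at least $L^{\alpha_j+1/2-\eps}$ at every later step. It never exceeds $C\sqrt t$, so
\[t^{2\eps}(t/s_l)^{\alpha_j+1/2-\eps}\le C_L\sqrt t.\]
For large $t$ this is impossible if $s_l\le t^{\beta_j}$. Thus $\|Y^j_l\|\le t^{2\eps}$ whenever $s_l\le t^{\beta_j}$.

Let $l_j$ be the last index with $s_l\le t^{\beta_j}$ for $j\le n$, and let $l_{n+1}=0$. Consider the event that all times $s_l$ with $l_{j+1}\le l<l_j$ are good and that $\|Y^j_{l_j}\|\le t^{2\eps}$. Iterating \eqref{super}, and using $\mathcal U\le1$ and Markov's inequality, we bound its conditional probability at time $s_{l_{j+1}}$ by
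\[Ct^{2q\eps}L^{(-\chi_j+\eps)(l_j-l_{j+1})}.\]
Multiplying over $j$ and using \eqref{sum} gives $p_\rho(t)\le t^{-\chi+C(\eps+\rho)}$ for large $t$, with $C$ independent of $\eps$ and $\rho$. Let $\rho\to0$, and then $\eps\to0$.

\medskip
\emph{Step 4: the lower bound.} Fix $\rho\in(0,1)$ and take $\eps\le\rho/8$. Put $t_+=t^{1+\eps}$ and, for $1\le j\le n+1$,
\[\omega_j(s)=\max\big\{s^{-1/2},(s/t_+)^{\alpha_j+\eps}\big\},\qquad t_j=t_+^{(\alpha_j+\eps)/(\alpha_j+\eps+1/2)}.\]
The two terms of $\omega_j$ are equal at $t_j$, and $\omega_{j-1}\le\omega_j$ on $[1,t_+]$. Take $s_0=t_{n+1}\le t^{4\eps}$. Let $j(l)$ be the largest $j\le n$ with $s_l\le t_j$, or zero if there is none.

Apply Lemma~\ref{track} to the constant orbit $\mu^*$, with $r_0=1$ and horizon $s_0$. Together with Proposition~\ref{aver}(i) for $H$ and (F1), it shows that
\[\mathcal G_0=\{\|y_{s_0}\|\le C_1s_0^{-1/2},\ |\zeta_{s_0}|\le C_1\}\]
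has probability at least $s_0^{-C}$. These constants do not depend on $\eps$ or $L$. For $l\ge1$ with $s_l\le Lt$, let $\mathcal G_l$ be the intersection of $\mathcal G_{l-1}$, the event in (b) for $s=s_{l-1}$, and
\[\{\|Y^{j(l)}_l\|\le1,\ \|\Xi_l\|\le R\}.\]
By \eqref{eta2}, on $\mathcal G_l$ we have $\|Y^j_l\|\le C_2$ for all $j\le j(l)$, with $C_2$ independent of $L$.

We show that $s_l$ is good on $\mathcal G_l$. As long as the earlier times are good, \eqref{spec}, \eqref{eta1} and \eqref{eta2} give, for $1\le j\le n+1$,
\[\|\eta_j(y_{s_l})\|\le L^{\alpha_j+\eps/2}\|\eta_j(y_{s_{l-1}})\|+C_{L,R}\big(\|\eta_{j-1}(y_{s_{l-1}})\|+s_{l-1}^{-1/2}\big).\]
Induction on $j$ yields $\|\eta_j(y_{s_l})\|\le C_{L,R,\eps}\,\omega_j(s_l)$. For $s_l\le t_j$ this holds by construction. After $t_j$, the function $\omega_j$ grows by the larger factor $L^{\alpha_j+\eps}$ at each step, and it dominates the last two terms up to a constant. The case $j=n+1$ gives $\|y_{s_l}\|=O(t^{-\eps^2})$. So $s_l$ is good for large $t$.

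For $Y\in\BB_j$ with $\|Y\|\le C_2$, we have
\[\PP\big(\|A(Y+P_j\mathbf g)\|<1/2\big)\ge cL^{-\chi_j},\]
with $c$ independent of $L$. By (a), (b), (c) and \eqref{rec}, it follows that $\PP(\mathcal G_l\mid\mathcal G_{l-1})\ge L^{-\chi_{j(l)}-\eps}$. Since $\log t_j/\log t=\beta_j+O(\eps)$, formula \eqref{sum} shows that the last event $\mathcal G_l$ has probability at least $t^{-\chi-C\eps}$ for large $t$. On this event $\sup_{[s_0,t]}\|y_r\|=o(1)$.

It remains to pass from $y_r$ to $\Ec_r$. The ball of radius $\rho$ about $\mu^*$ contains a neighborhood defined by finitely many Lipschitz functions $\phi$. For each of them, Proposition~\ref{aver}(i) gives
\[\Big\|\Ec_r(\phi)-\frac1r\int_{s_0}^r\pi_{F^*+\hat y_{r'}}(\phi)\,\d r'\Big\|_p\le C_p\frac{s_0+\sqrt r}r\le C_pt^{-\rho/2},\qquad t^\rho\le r\le t.\]
By a union bound over unit intervals, these differences are all at most $t^{-\rho/4}$, outside an event of probability $O(t^{-p})$ for every $p$. Since $\pi_F(\phi)$ is continuous in $F$, we conclude that $p_\rho(t)\ge\frac12t^{-\chi-C\eps}$ for large $t$. Letting $\eps\to0$ completes the proof. \qed

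\section{Proofs of Propositions \ref{green}--\ref{aver}}\label{aux}
\subsection{Proof of Proposition \ref{green}}
In each coordinate, $\zeta^u$ solves a linear equation with input $\sigma\,\d B+(\sigma u+h(Z^u,\Ec^u))\d t$. The homogeneous equation is
\[\dot x=v,\qquad\dot v=-\kappa x+k\bar x-\gamma v,\qquad\bar x_t=\frac1t\int_0^tx.\]
Take the solution that vanishes before time $s$ and equals $(0,1)$ at time $s$. Set $G(t,s)=\bar x_t$ and $\hat G(t,s)u=(x_tu,v_tu)$.

For any homogeneous solution, the variables $p_t=t^{1-\lambda}\bar x_t$ and $\eta_t=t^{-\lambda}(x_t-\lambda\bar x_t,v_t)$ satisfy
\begin{equation}\label{pe}
\dot p=\eta^x,\qquad\dot\eta=M\eta+O\big(|\eta|/t+|p|/t^2\big).
\end{equation}
For $t\ge s\ge s_*$ with $s_*$ large, stability of $M$ gives
\[|\eta_t|\le Ce^{-c(t-s)}|\eta_s|+C\int_s^te^{-c(t-r)}r^{-2}|p_r|\,\d r.\]
Hence $\sup_{[s,t]}|p|\le|p_s|+C|\eta_s|+Cs^{-1}\sup_{[s,t]}|p|$, and the last term can be absorbed. For the impulse response this yields
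\[|p_t|\le Cs^{-\lambda},\qquad|\eta_t|\le Cs^{-\lambda}\big(e^{-c(t-s)}+t^{-2}\big).\]
For $s<s_*$, the solution is bounded up to time $s_*$, and we apply the estimate from there. The same applies to the homogeneous solution starting at $\zeta_0$, which therefore tends to zero.

This proves the kernel bounds. Since $\lambda<1$, the $L^1(\d s)$ and $L^2(\d s)$ norms of both kernels are bounded in $t$. So the contribution of $h$ is bounded, and the contribution of $B$ is Gaussian with bounded variance.

By It\^o's isometry, $\Sigma_t=\sigma^2t^{2\lambda-2}\int_0^tp_t(s)^2\d s$, where $p_t(s)$ belongs to the impulse at time $s$. Each $p_t(s)$ converges as $t\to\infty$. Integrate the second equation of \eqref{pe}, and use $-M^{-1}(0,1)=(1/\kappa,0)$. This gives
\[p_t(s)=s^{-\lambda}\big(\kappa^{-1}+O(s^{-1}+e^{-c(t-s)})\big),\qquad s\ge s_*.\]
For $\lambda>1/2$, dominated convergence gives $\Sigma_*=\sigma^2\int_0^\infty p_\infty(s)^2\d s\in(0,\infty)$. For $\lambda\le1/2$, we get $\int_0^tp_t(s)^2\d s\sim\kappa^{-2}\int_1^ts^{-2\lambda}\d s$. \qed

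\subsection{Proof of Proposition \ref{frozen}}
We use the following form of Harris' theorem; see \cite[Theorem 1.5]{HMS} and the proof in \cite{HM}. Let $P$ be a Markov kernel and let $\mathcal V\ge1$ satisfy $P\mathcal V\le\mathcal V/4+K_0$. Suppose that
\[P(z,O)+P(z',O^c)\ge c_0>0\]
for all Borel sets $O$ whenever $\mathcal V(z),\mathcal V(z')\le4K_0$. Then $P$ has a unique invariant law, and $P^n$ converges to it geometrically in the $\mathcal V$-weighted norm. The constants depend only on $K_0$ and $c_0$.

Take $\mathcal V=(1+|z|)^q$ and $P=P^F_{t_0}$. For large $t_0$, the drift condition follows from variation of constants in \eqref{forced}. Girsanov's theorem and the Cauchy--Schwarz inequality give $P^F_{t_0}(z,O)\ge cP^0_{t_0}(z,O)^2$. The laws $P^0_{t_0}(z,\cdot)$ are translates of one nondegenerate Gaussian law, so the second condition holds too. Thus
\[|P^F_t\phi-\pi_F(\phi)|_{(q)}\le Ce^{-ct}|\phi|_{(q)},\]
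and $\mathsf R_F=(\mathrm{Id}-P_1^F+\pi_F)^{-1}$ is uniformly bounded.

The Girsanov density on $[0,1]$ is a smooth function of $F$ with values in $L^2$. Its derivatives are bounded uniformly in the starting point and in $\|F\|\le R$. So $F\mapsto P^F_t$ is smooth in operator norm, uniformly for $t\le1$. The remaining claims follow from the identities
\[\pi_{F'}-\pi_F=\pi_{F'}(P^{F'}_1-P^F_1)\mathsf R_F,\qquad\mathsf S_F=\mathsf R_F\int_0^1(P^F_t-\pi_F)\,\d t.\]
\qed

\subsection{Proof of Proposition \ref{aver}}
We use the Poisson equation, as is usual in stochastic approximation. Variation of constants shows that all moments of $\xi_r$ are bounded. Put $f_j=\mathsf S_{F_j}\phi_j$ and
\[\tilde d_j=f_j(\xi_{j+1})-f_j(\xi_j)+\int_j^{j+1}\big(\phi_j(\xi_r)-\pi_{F_j}(\phi_j)\big)\d r,\qquad d_j=\tilde d_j-\E[\tilde d_j\mid\mathcal F_j].\]
If the force were frozen at $F_j$ on $[j,j+1]$, the conditional mean of $\tilde d_j$ would vanish. The Girsanov density $\mathcal D$ that freezes the force satisfies
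\[\E[(\mathcal D-1)^2\mid\mathcal F_j]\le C\,\E[\Delta_j^4\mid\mathcal F_j]^{1/2}.\]
Hence $\|\tilde d_j-d_j\|_p\le C\|\Delta_j\|_{2p}$. By Proposition~\ref{frozen}, the same bound holds for $(f_{j+1}-f_j)(\xi_{j+1})$. It also holds for the error made by freezing $F_r$ and $\phi_r$ in the integrand of $N$. Telescoping gives
\[\Big\|N_t-\sum_{j\le t-1}d_j\Big\|_p\le C\Big(1+\sum_{j\le t-1}\|\Delta_j\|_{2p}\Big).\]
The $d_j$ are martingale differences with bounded moments, so Burkholder's inequality proves (i).

For (ii), let $d^*$ be the path functional $\tilde d_0$ built from $F^*$ and $f^*=\mathsf S_{F^*}\phi$. Let $\mathsf Q(z)$ be the expectation of $d^*(d^*)^{\mathsf T}$ for the force $F^*$ and the starting point $z$. The same comparison shows that
\[\E[d_jd_j^{\mathsf T}\mid\mathcal F_j]-\mathsf Q(\xi_j)\to0\]
in $L^1$, uniformly in $j$. The function $\mathsf R_{F^*}\mathsf Q$ solves the Poisson equation for $P_1^{F^*}$ and $\mathsf Q$. Repeating the decomposition with it gives
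\[\frac1s\sum_{j\le s\vartheta}\mathsf Q(\xi_j)\to(\vartheta-1)\pi_{F^*}(\mathsf Q)\quad\text{in }L^1.\]
The martingale functional central limit theorem now applies, with covariance $\pi_{F^*}(\mathsf Q)$.

Finally, suppose that this covariance vanishes in a direction $\ell$. Then $\ell\cdot d^*=0$ almost surely for the stationary process with force $F^*$. The function $f^*$ is continuous, because $P^{F^*}_t\phi$ is Lipschitz and the integral defining $f^*$ converges locally uniformly. So $d^*$ is a continuous functional of the path. By Girsanov's theorem, the stationary path law on $[0,1]$ is equivalent to the Gaussian one for $F=0$. Its support therefore contains every constant path $(x,0)$. Evaluating $d^*$ on these paths gives $\ell\cdot\phi(x)=\ell\cdot\pi_{F^*}(\phi)$ for all $x$. \qed

\section{Examples}\label{examples}
\emph{The linear model of \cite{CD}.} Take $d=1$, $\be(x)=-2x$, $\bi(x,x')=kx'$ and $\gamma=3$ in \eqref{si}, so that $\lambda=k/2$. For every $k<2$, the attractor is the single Gaussian law $\mu^*=\mathcal N(0,\frac12)\otimes\mathcal N(0,1)$. The speed of large deviations nevertheless changes at $k=1$. For $\rho>0$,
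\[-\log\PP(|\bar Z_t|>\rho)\sim
\begin{cases}
(1-k)\rho^2t/3,&k<1,\\
\rho^2t/(3\log t),&k=1,\\
\rho^2t^{2-k}/(2\Sigma_*),&1<k<2.
\end{cases}\]
For $1\le k<2$, Theorem~\ref{thB} also describes the whole empirical measure during such a deviation. The rate function is finite only on the curve
\[\mu_\theta=\int_0^1\mathcal N\big(\lambda\theta s^{\lambda-1},\tfrac12\big)\otimes\mathcal N(0,1)\,\d s,\qquad I_*(\mu_\theta)=\frac{\theta^2}{2\Sigma_*}.\]
For $\theta\ne0$ these measures have a power-law tail, which is the trace of the early excursion.

By the proof of Proposition~\ref{green}, a bounded kernel $h$ changes $\bar Z_t$ by a bounded amount. So under Assumption~\ref{lin} with $\lambda\ge1/2$, the family $(\Ec_t)$ is never exponentially tight at speed $t$. The threshold in Theorem~\ref{thA} is thus sharp for every $h$.

\medskip
\emph{A double well.} Take $d=1$, $\be=-U'$ and $\bi(x,x')=kx'$. Suppose that $U$ is even, that $U'(x)-\kappa x$ is bounded and Lipschitz, and that $0<k<\kappa$. The symmetric law $\mu^0\propto e^{-U(x)-v^2/2}$ is invariant for \eqref{mv}. Its response operator takes values in the constant functions. A constant force $y$ tilts $\mu^0$ by $e^{yx}$, so the only nonzero eigenvalue is $k\mu^0(x^2)$. Hence, for every friction,
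\[\chi=\big(k\mu^0(x^2)-1\big)_+.\]
When $k\mu^0(x^2)>1$ the symmetric law is unstable. Yet Theorem~\ref{thD} gives
\[\E\inf_{\mu\in\mathcal C}\Wc_1(\Ec_t,\mu)\ge t^{-\chi-o(1)}\]
for every nonempty closed set $\mathcal C$ not containing $\mu^0$. Just beyond the phase transition $\chi$ is close to zero. The expected distance to the stable phases therefore admits no positive decay exponent that is uniform near the transition.

\end{document}
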